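# Learn-Then-Differentiate Gradient Estimation at the Canonical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learn-then-differentiate (LTD) estimators supply gradients over a whole parameter region from black-box simulation outputs. Their known rates are slower than the canonical Monte Carlo rate $n^{-1/2}$ and deteriorate with the dimension. We show that the canonical rate is attainable exactly, in every dimension, when the simulator can be rerun with common random numbers. The key result is that every class of finite Vapnik–Chervonenkis dimension can be learned without bias, with bounded variance, from a bounded expected number of queries. Under moment conditions, this applies to every simulator given by a finite arithmetic program, without knowledge of the program. It yields integrated error $O(n^{-1/2})$ for the response surface, even with discontinuous outputs, and for the gradient field when the outputs are Lipschitz. Lower bounds show that the rates are optimal and that neither common random numbers nor sequential sampling can be dropped.

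## 1. Introduction

Many decisions depend on sensitivities at parameter values that are unknown when the simulation is run. A trading desk needs the Greeks at tomorrow's prices, a service system needs the marginal value of capacity at the next demand rate, and an optimization algorithm needs the gradient at its next iterate. In each case the object to be estimated is a whole gradient field.

Classical estimators treat one parameter value at a time. Pathwise methods differentiate the sample performance, and likelihood-ratio methods differentiate the probability measure. Both converge at the canonical rate $n^{-1/2}$, and both need access to the interior of the model (Glasserman 2004).

Lin, Zhang, and Hong (2026) unify a black-box alternative, *learn-then-differentiate* (LTD), which differentiates a surrogate fitted to simulation outputs. If the expected performance has $\beta$ derivatives in $d$ parameters, they obtain the rate $n^{-(\beta-r)/(2\beta+d)}$ for derivatives of order $r$. They ask whether LTD can attain or approach the canonical rate, and show that it approaches this rate as $\beta\to\infty$. For finite $\beta$, their rate is minimax under independent sampling (Stone 1982).

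An experimenter can often rerun one scenario at several parameter values, a technique known as common random numbers (CRN). At a single point, CRN gives finite differences the canonical rate under pathwise regularity (L'Ecuyer and Perron 1994). For whole surfaces the picture is less favorable. In stochastic kriging, CRN helps slope estimation but harms prediction (Chen, Ankenman, and Nelson 2012). Multilevel parametric integration attains the canonical rate when the sample performance has more than $d/2$ derivatives in the parameter (Heinrich and Sindambiwe 1999, Heinrich 2001). Kinks and jumps violate this condition except in the lowest dimensions.

Two questions therefore remain. The first is *Can LTD attain the canonical rate for nonsmooth simulators in arbitrary dimension?* The second is *What access to the simulator does this require?*

We answer both by learning individual scenarios before averaging them. With its random numbers fixed, a simulator is a finite computation. Its output may be discontinuous in the parameter, but it has bounded combinatorial complexity. Our contributions are the following.

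1. *An unbiased learning theorem.* A member of a class of Vapnik–Chervonenkis (VC) dimension $V$ can be reconstructed without bias, with integrated variance $O(1)$, from $O(V^2)$ expected queries. The bounds do not depend on the domain or the weighting measure.

2. *The canonical rate.* The response surface can be learned at rate $n^{-1/2}$, with no logarithmic factor. If the sample performance has $s$ bounded derivatives, the rate for derivatives of order $r$ is $n^{-1/2}$ for $r\le s$ and $n^{-(\beta-r)/(2(\beta-s))}$ for $r>s$.

3. *Uniform guarantees.* Up to logarithms, $M$ systems can all be evaluated to accuracy $\varepsilon$ with $V/\varepsilon^2+M/\varepsilon$ runs, in place of $M/\varepsilon^2$. This determines the optimal exponent for derivatives in the supremum norm.

4. *Lower bounds.* The rates are optimal, as is the quadratic dependence on our complexity measure. Independent sampling loses a power of $n$, and a CRN design fixed in advance loses a factor $\log n$.

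Throughout, cost means the number of simulation runs. We make no claim that the procedures are computationally efficient.

Section 2 describes the model, and Section 3 proves the unbiased learning theorem. Section 4 derives the convergence rates and states the lower bounds, whose proofs are in the Electronic Companion. Section 5 concludes.

## 2. Foundations

Let $\Theta=[0,1]^d$ and $J(\theta)=\mathbb E[F(\theta,\xi)]$. The scenarios $\xi_1,\xi_2,\ldots$ are independent copies of $\xi$. They are not observed, and their law is unknown. A *run* selects a pair $(\theta,i)$ and returns $F(\theta,\xi_i)$. We call $F(\cdot,\xi_i)$ a *sample surface*.

A procedure has *budget* $n$ if its expected number of runs is at most $n$. Under *sequential CRN*, each pair may depend on all earlier outputs. *Independent sampling* adds the restriction that no index $i$ is used twice. In a *fixed CRN design*, all pairs are chosen before any output is seen.

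We write $D^{(r)}$ for the collection of partial derivatives of order $r$, and $\|f\|_\mu^2=\int f^2\,d\mu$. The letters $C,c$ denote positive constants that may change between occurrences.

### 2.1. Complexity of Sample Surfaces

A class $\mathcal F$ of real functions has *growth exponent* $V$ if, for every threshold $\lambda$ and all points $x_1,\ldots,x_k$,
$$
\#\big\{(\mathbf 1\{f(x_1)>\lambda\},\ldots,\mathbf 1\{f(x_k)>\lambda\}):f\in\mathcal F\big\}\le (k+1)^V .
$$
By Sauer's lemma, this holds if the sets $\{f>\lambda\}$ have VC dimension at most $V$ for each $\lambda$. A *hierarchy* is a sequence $\mathcal F_1\subset\mathcal F_2\subset\cdots$ of possibly empty classes in which $\mathcal F_V$ has growth exponent $V$. Let $V(f)=\min\{V:f\in\mathcal F_V\}$.

A single hierarchy covers a wide range of simulators. A *program of length $S$* is a list of $S$ quantities. The first $d$ are the coordinates of $\theta$, and the last is the output. Each of the others is a real constant or is obtained from earlier quantities by $+,-,\times,/,\exp$, or $u\mapsto\mathbf 1\{u>0\}$.

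**Lemma 1.** *The functions computed by programs of length at most $S$ have growth exponent $CS^4$, or $CS^2$ if $\exp$ is not used.*

*Proof.* A binary class with $w$ real parameters, evaluated by $t$ arithmetic operations and comparisons, has VC dimension $O(wt)$. The bound is $O(w^2t^2)$ if exponentials are allowed (Anthony and Bartlett 1999, Theorems 8.4 and 8.14). Apply this with $w,t=O(S)$ to a program that is fixed apart from its constants. There are at most $2^{CS^2}\le(k+1)^{CS^2}$ such programs. ∎

For a sample surface, the constants may be arbitrary functions of $\xi$, so only operations involving $\theta$ count toward $S$. Since the law of the constants is unrestricted, estimating $J$ remains a nonparametric problem.

### 2.2. Limitations of Existing Approaches

Consider a digital option on a basket of Asian averages, $F=\mathbf 1\{\sum_j\theta_jA_j(\xi)>K\}$. Its sample surfaces are programs of length $O(d)$, however many monitoring dates there are. They are discontinuous, so smooth interpolation in $\theta$ converges slowly.

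One may fit each sample surface separately, as in trajectory-based emulation (Lüthen, Marelli, and Sudret 2023), using a learner suited to VC classes. From $k$ random sites, such a learner achieves squared error of order $1/k$ (Haussler, Littlestone, and Warmuth 1994). Adaptive queries cannot improve this in general, since finding a hidden set of measure $1/k$ takes about $k$ queries.

This is the critical case of multilevel Monte Carlo, in which variance times cost is the same at every level. It gives mean squared error of order $(\log n)^2/n$ (Giles 2008). It is also the boundary at which randomized truncation (Rhee and Glynn 2015) ceases to guarantee both finite cost and finite variance. We avoid this boundary by indexing the levels by the learner's *mistakes*. Outside a small set, a bounded number of mistakes suffices to learn a surface exactly.

## 3. Unbiased Learning of Sample Surfaces

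Let $\mathcal X$ be a finite set of sites, such as an arbitrarily fine grid, and let $\mu$ be a probability measure with support $\mathcal X$. Fix a hierarchy and an integer $V_0\ge1$, which serves as an initial guess of the complexity. Define
$$
\kappa(V)=\bar V^2\,\big(1+\log(\bar V/V_0)\big)^2,\qquad \bar V=\max\{V,V_0\}.
$$

**Theorem 1.** *There is a randomized procedure that queries values of an unknown function $f$ with $V(f)<\infty$ and returns $\widehat f:\mathcal X\to\mathbb R$ such that*
$$
\mathbb E\widehat f(x)=f(x)\ \ \text{for all }x,\qquad 
\mathbb E\|\widehat f\|_\mu^2\le 8(1+\|f\|_\infty)^3,\qquad 
\mathbb E[\text{queries}]\le C\kappa(V(f)).
$$
*The constant $C$ is absolute, and the procedure knows neither $V(f)$ nor $\|f\|_\infty$.*

For a known class of growth exponent $V$, taking $V_0=V$ gives $CV^2$ expected queries. Sections 3.1 and 3.2 treat a hierarchy of binary functions, and Section 3.3 completes the proof. We may assume that $V_0$ exceeds a large absolute constant, since enforcing this increases $\kappa$ by at most a constant factor.

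### 3.1. Learning with Boundedly Many Mistakes

Let $\nu$ be any probability measure on $\mathcal X$, and let $H$ be a nonempty binary class with growth exponent $V\ge2$. Put $K=V^6$ and $\tau=1/(2\sqrt V)$. Draw $m$ uniformly from $\{0,\ldots,K-1\}$, and let $U$ consist of $m$ independent draws from $\nu$. Write $H_U$ for the set of restrictions of $H$ to $U$, and define
$$
\Phi(H)=\mathbb E\log|H_U|,\qquad \Phi(\varnothing)=-\infty .
$$
Then $\Phi$ is monotone under inclusion, and $0\le\Phi(H)\le 6V\log V$.

Let $H^{x,y}=\{h\in H:h(x)=y\}$. Call $x$ *informative* if $\Phi(H^{x,y})\le\Phi(H)-\tau$ for both labels $y$. Both classes are then nonempty, since otherwise one would equal $H$.

**Lemma 2.** *If no site is informative, there are a binary function $g$ and a set $B$ such that*
$$
\nu(B)\le 2V^{-9/2}\log_2(V^6+1),\qquad 
\Phi\big(H^{x,1-g(x)}\big)\le\Phi(H)-\tfrac12\log V\quad\text{for }x\notin B .
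$$

*Proof.* Let $z_y=|H^{x,y}_U|/|H_U|$. Sorting the restrictions to $(U,x)$ by their value at $x$ gives
$$
z_0+z_1=|H_{(U,x)}|/|H_U|\in[1,2].
$$
Put $\eta(x)=\mathbb E[z_0+z_1]-1$. We have $u-1\le\log_2u$ on $[1,2]$, and the average over $m$ telescopes. Hence
$$
\int\eta\,d\nu\le\frac1K\,\mathbb E\log_2|H_{(U_1,\ldots,U_K)}|\le\frac{V\log_2(K+1)}K .
$$
Markov's inequality gives the stated bound for $B=\{\eta>\tau\}$.

As $x$ is not informative, some label $g(x)$ satisfies $\mathbb E\log z_{g(x)}>-\tau$. Since $z\ge1+\log z$, it follows that $\mathbb Ez_{g(x)}>1-\tau$. For $x\notin B$, we therefore have $\mathbb Ez_{1-g(x)}\le2\tau=V^{-1/2}$. Jensen's inequality completes the proof. ∎

We next describe an *ideal learner*, which is handed a random counterexample whenever its prediction is wrong. It passes through phases $j=1,2,\ldots$. In phase $j$ it uses the exponent $V_j=2^{j-1}V_0$, and $H$ consists of the members of $\mathcal F_{V_j}$ that agree with all labels received so far.

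Starting from $R_{-1}=\operatorname{supp}\nu$, stage $t=0,1,\ldots$ has three steps.

1. If $H$ is empty, advance the phase until it is not. While an informative site exists, query it and update $H$.
2. Take $(g_t,B)$ from Lemma 2. Set $B_t=B\cap R_{t-1}$ and $R_t=R_{t-1}\setminus B_t$. Let $a_t$ be the smallest power of two that is at least $52j^2V_j$.
3. Let $E_t=\{x\in R_t:g_t(x)\ne f(x)\}$ and $e_t=\nu(E_t)$. If $e_t=0$, stop and set $T=t$. Otherwise receive $x_t\sim\nu(\cdot\mid E_t)$ and its label.

**Lemma 3.** *Let $Q$ be the total number of queries in step 1. For every $\nu$ and every realization,*
$$
\nu(B_t)\le a_t^{-2},\qquad \sum_{t=0}^T\frac1{a_t}\le\frac12,\qquad Q+2\sum_{t=0}^Ta_t\le A:=C\kappa(V(f)). \tag{1}
$$

*Proof.* In phase $j$, the potential starts at no more than $6V_j\log V_j$ and is nonnegative while $H\neq\varnothing$. Each query in step 1 lowers it by at least $1/(2\sqrt{V_j})$. Each counterexample lowers it by at least $\frac12\log V_j$. The phase therefore contains at most $12V_j^2$ such queries and at most $13V_j$ stages.

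It follows that $\sum_t1/a_t\le\sum_j1/(4j^2)<1/2$. The first bound follows from Lemma 2, because $a_t\le104j^2V_j$, $j\le\log_2V_j$, and $V_0$ is large.

Finally, the phase cannot advance once $f\in\mathcal F_{V_j}$. With $\bar V=\max\{V(f),V_0\}$, every phase thus has $V_j\le2\bar V$ and $j\le2+\log_2(\bar V/V_0)$. Summing the costs $O(j^2V_j^2)$ gives the third bound. ∎

### 3.2. Replacing Counterexamples by a Branching Process

Finding a counterexample costs $1/e_t$ queries on average, and $e_t$ can be arbitrarily small. The following device reduces the expected cost to a constant.

A *trial* for a set $E$ draws a site from $\nu$. A site in $E$ is a *hit*. If the first draw is not a hit, the trial has score $\zeta=0$. Otherwise it keeps drawing until the next hit, and $\zeta$ is the number of additional draws. A trial uses $1+\zeta$ draws. If $e=\nu(E)>0$, the moments of the geometric distribution give
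$$
\mathbb E\zeta=1,\qquad \mathbb E\zeta^2=(2-e)/e\le2/e. \tag{2}
$$
For $E=E_t$, one query decides whether a draw is a hit.

We now define a recursive procedure $\mathrm{Rec}(\nu)$, whose output vanishes outside $\operatorname{supp}\nu$. Set $M_0=1$. At stage $t$, stop if $M_t=0$. Otherwise carry out steps 1 and 2, and replace step 3 by the following.

- Perform $a_tM_t$ independent trials for $E_t$, and let $M_{t+1}$ be their total score divided by $a_t$. If $M_{t+1}>0$, pass the first hit to the learner as $x_t$. No other label from the trials is passed on.
- If $B_t\ne\varnothing$, run a $\mathrm{Poisson}(M_t/a_t)$ number of independent copies of $\mathrm{Rec}(\nu(\cdot\mid B_t))$, each starting afresh. Let $Z_t$ be $a_t$ times the sum of their outputs. If $B_t=\varnothing$, let $Z_t=0$.

The number $a_tM_t$ is an integer because the $a_t$ are nondecreasing powers of two. With $g_{-1}=0$, the output is the following sum over the executed stages:
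$$
\widehat f=\sum_t\Big\{M_t\big(g_t\mathbf 1_{R_t}-g_{t-1}\mathbf 1_{R_{t-1}}\big)+Z_t\Big\}. \tag{3}
$$

**Proposition 1.** *For binary $f$, the output of $\mathrm{Rec}(\nu)$ satisfies $\mathbb E\widehat f=f$ on $\operatorname{supp}\nu$ and $\mathbb E\|\widehat f\|_\nu^2\le4$. The expected number of queries is at most $2A$.*

*Proof.* We use induction on the size of $\operatorname{supp}\nu$. Since $\nu(B_t)<1$, every recursive call has a smaller support, and a one-point support produces no calls.

The location of a hit has law $\nu(\cdot\mid E_t)$ and is independent of the pattern of hits and misses. We may therefore generate a complete run of the ideal learner first, and then generate the hit indicators at stage $t$ as independent $\mathrm{Bernoulli}(e_t)$ variables. Condition on the ideal run. The sum in (3) can be taken over $0\le t\le T$, since all terms vanish once $M_t=0$.

By (2), $M_0,\ldots,M_T$ is a martingale with mean one, and
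$$
\mathbb E(M_{t+1}-M_t)^2\le\frac{a_t\,\mathbb EM_t}{a_t^2}\cdot\frac2{e_t}=\frac2{a_te_t},\qquad t<T. \tag{4}
$$
Put $u_t=g_t\mathbf 1_{R_t}-g_{t-1}\mathbf 1_{R_{t-1}}+f\mathbf 1_{B_t}$. Because $g_T=f$ on $R_T$, we have $\sum_{i=t+1}^Tu_i=(f-g_t)\mathbf 1_{R_t}$ for $-1\le t<T$. Summation by parts then gives, on $\operatorname{supp}\nu$,
$$
\widehat f-f=\sum_{t<T}(M_{t+1}-M_t)(f-g_t)\mathbf 1_{R_t}+\sum_{t\le T}\big(Z_t-M_tf\mathbf 1_{B_t}\big). \tag{5}
$$

The first sum has centered, orthogonal terms, and $\|(f-g_t)\mathbf 1_{R_t}\|_\nu^2=e_t$. This factor cancels the $1/e_t$ in (4). The expected squared norm of the first sum is thus at most $\sum_t2/a_t\le1$.

Now condition also on all the $M_t$. The $Z_t$ are independent compound Poisson sums. By the induction hypothesis, $Z_t$ has mean $M_tf\mathbf 1_{B_t}$ and integrated variance at most
$$
\frac{M_t}{a_t}\cdot a_t^2\cdot4\nu(B_t)\le\frac{4M_t}{a_t}.
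$$
The second sum in (5) is therefore centered and orthogonal to the first, with expected squared norm at most $2$. Hence $\mathbb E\widehat f=f$ and $\mathbb E\|\widehat f\|_\nu^2\le1+1+2$.

The trials at stage $t$ use at most $2a_t$ queries in expectation. The expected number of calls made directly by this copy of the procedure is at most $\sum_t1/a_t\le1/2$. By (1) and induction, the expected cost is at most $A+\frac12\cdot2A=2A$. ∎

### 3.3. Real-Valued Performance Functions

*Proof of Theorem 1.* Draw $\lambda\in\mathbb R$ with density $\pi(\lambda)=\frac12(1+|\lambda|)^{-2}$. Let $f_\lambda=\mathbf 1\{f>\lambda\}$ for $\lambda\ge0$, and $f_\lambda=\mathbf 1\{f\le\lambda\}$ for $\lambda<0$. Then $f=\int\operatorname{sign}(\lambda)f_\lambda\,d\lambda$. Thresholding each $\mathcal F_V$ in this way gives a binary hierarchy in which $V(f_\lambda)\le V(f)$.

Perform one trial under $\mu$ for the set $\{f_\lambda=1\}$, with score $\zeta$. Let $Y$ be the sum of $\zeta$ independent outputs of $\mathrm{Rec}(\mu)$ for $f_\lambda$. The expected cost is at most $2+2A$.

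If $f_\lambda\equiv0$, as happens for $|\lambda|>\|f\|_\infty$, then $Y=0$. Otherwise, (2) and Proposition 1 give, for fixed $\lambda$,
$$
\mathbb EY=f_\lambda,\qquad \mathbb E\|Y\|_\mu^2\le4\,\mathbb E\zeta+\mathbb E\zeta^2\,\|f_\lambda\|_\mu^2\le6 .
$$
Return $\widehat f=\operatorname{sign}(\lambda)Y/\pi(\lambda)$. This is unbiased, and
$$
\mathbb E\|\widehat f\|_\mu^2\le\int_{|\lambda|\le\|f\|_\infty}\frac{6\,d\lambda}{\pi(\lambda)}\le8(1+\|f\|_\infty)^3. \qquad\blacksquare
$$

**Remark 1.** Goel, Hanneke, Moran, and Shetty (2023), building on Hanneke (2012), showed that a learner allowed to abstain on a small set has a mistake bound governed by the VC dimension. Lemma 2 is a variant of their idea with a different potential. Spending direct queries to save counterexamples goes back to Bshouty et al. (1996), and random counterexamples were studied by Angluin and Dohrn (2017). The score $\zeta$ uses inverse sampling (Haldane 1945). For linear classes, unbiased learning from few labels is known (Dereziński and Warmuth 2017). To our knowledge, the branching construction (3) and its consequence for general VC classes are new.

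## 4. Statistical Efficiency with Common Random Numbers

Let $\Delta_b^\gamma$ denote the forward difference quotient with step $b$ and multi-index $\gamma$, defined wherever its stencil lies in $\Theta$. For $\gamma=0$ it is the identity.

**Assumption 1.** *For integers $0\le s<\beta$, there are random variables $V(\xi),W(\xi)$ and a constant $R$ such that, for all $|\gamma|\le s$ and $b>0$:*

*(a) $\Delta_b^\gamma F(\cdot,\xi)$ agrees with a member of $\mathcal F_{V(\xi)}$, and $\bar\kappa:=\mathbb E\kappa(V(\xi))<\infty$;*

*(b) $|\Delta_b^\gamma F(\cdot,\xi)|\le W(\xi)$, and $\mathbb EW(\xi)^3\le R$;*

*(c) $\|J\|_{C^\beta(\Theta)}\le R$.*

A difference quotient of order at most $s$ of a program is again a program, longer by a factor depending only on $s$. By Lemma 1, part (a) holds whenever the program length $S(\xi)$ has a finite ninth moment. The case $s=0$ allows jumps. The case $s=1$ is the Lipschitz condition familiar from pathwise differentiation.

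### 4.1. Integrated Accuracy

**Theorem 2.** *Under sequential CRN with budget $n\ge C\bar\kappa$, the following statements hold.*

*(i) Suppose Assumption 1(a)–(b) holds with $s=0$. For every finitely supported probability measure $\mu$, there is an estimator that is unbiased on $\operatorname{supp}\mu$ and satisfies*
$$
\mathbb E\|\widehat J_n-J\|_\mu^2\le C(1+R)\,\bar\kappa/n,
$$
*where $C$ is absolute.*

*(ii) Suppose Assumption 1 holds. There is a single surrogate $\widehat J_n$ such that, for every $0\le r<\beta$,*
$$
\Big(\mathbb E\|D^{(r)}\widehat J_n-D^{(r)}J\|_{L_2(\Theta)}^2\Big)^{1/2}\le C\left(\frac{\bar\kappa}n\right)^{\min\left\{\frac12,\ \frac{\beta-r}{2(\beta-s)}\right\}}, \tag{6}
$$
*where $C$ depends only on $d,\beta,R$.*

*Proof.* (i) Apply Theorem 1 independently to $m$ sample surfaces and average the outputs. The average has mean $J$ and integrated variance at most $8\,\mathbb E(1+W)^3/m$. Its expected cost is at most $Cm\bar\kappa$. Take $m=\lfloor n/(C\bar\kappa)\rfloor$.

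(ii) Let $b=1/n$, and let $\mathcal X$ be the grid of spacing $b$ in $[0,1-sb]^d$. Map each $\theta\in\Theta$ to its nearest site, and let $\mu$ be the image of Lebesgue measure.

Divide the budget equally among the multi-indices $|\gamma|\le s$. One value of $\Delta_b^\gamma F(\cdot,\xi_i)$ costs at most $2^s$ runs, so part (i) provides an estimator of $\Delta_b^\gamma J$ on $\mathcal X$. Extend it to a piecewise constant function $\widehat G_\gamma$ on $\Theta$. Since $\Delta_b^\gamma J$ is a local average of the Lipschitz function $D^\gamma J$, the discretization error is $O(b)$. Thus
$$
\sum_{|\gamma|\le s}\mathbb E\|\widehat G_\gamma-D^\gamma J\|_{L_2}^2\le C\bar\kappa/n. \tag{7}
$$

Let $\widehat J_n$ minimize $\sum_{|\gamma|\le s}\|D^\gamma g-\widehat G_\gamma\|_{L_2}^2$ over a ball of $W^{\beta,2}(\Theta)$ whose radius $CR$ is large enough to contain $J$. The tuples $(D^\gamma g)_{|\gamma|\le s}$ form a closed convex set, because the ball is weakly compact. Projection onto this set does not increase the distance to $(D^\gamma J)_{|\gamma|\le s}$. Hence (7) also holds with $D^\gamma\widehat J_n$ in place of $\widehat G_\gamma$, which proves (6) for $r\le s$.

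For $r>s$, take $|\gamma|=s$ and $u=D^\gamma(\widehat J_n-J)$. The Gagliardo–Nirenberg inequality, used as in Lin et al. (2026, Lemma 1), states that
$$
\|D^{(r-s)}u\|_{L_2}\le C\Big(\|D^{(\beta-s)}u\|_{L_2}^{\frac{r-s}{\beta-s}}\,\|u\|_{L_2}^{\frac{\beta-r}{\beta-s}}+\|u\|_{L_2}\Big).
$$
The constraint bounds $\|D^{(\beta-s)}u\|_{L_2}$. Squaring and applying Jensen's inequality gives (6). ∎

For Lipschitz sample surfaces and $J\in C^2$, Theorem 2 gives the whole gradient field at rate $n^{-1/2}$. The corresponding rate in Lin et al. (2026) is $n^{-1/(4+d)}$. Their portfolio of Asian calls has $s=1$ and program length $O(d)$, so all of its Deltas are learned at the canonical rate.

For the digital option of Section 2.2, the price surface has rate $n^{-1/2}$. If $J\in C^\beta$, the Deltas have rate $n^{-(\beta-1)/(2\beta)}$ in every dimension.

**Remark 2.** The same rates hold in probability under a hard budget, without knowledge of $\bar\kappa$. Process scenarios in turn until the runs are exhausted, and average the completed reconstructions. By Markov's inequality, at least $m=\lfloor\delta n/(C\bar\kappa)\rfloor$ are completed with probability $1-\delta$. Sample means form a reverse martingale, so Doob's inequality bounds their expected maximal squared error over sample sizes $k\ge m$ by four times the mean squared error at $m$.

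### 4.2. Uniform Accuracy

A uniform guarantee must also detect rare features at unknown locations, which adds a second term to the cost. The notation $\widetilde O$ suppresses logarithmic factors.

**Theorem 3.** *Under sequential CRN, the following statements hold.*

*(i) Suppose the sample surfaces take values in $[0,1]$ and belong to a known class of growth exponent $V$. With probability $1-\delta$, the values of $J$ at any $M$ given sites can all be estimated within $\varepsilon$ using $\widetilde O(V/\varepsilon^2+M/\varepsilon)$ runs.*

*(ii) Suppose Assumption 1 holds with constant $V(\xi)$ and $W(\xi)$. For $s\le r<\beta$, $D^{(r)}J$ can be estimated with root mean squared supremum-norm error*
$$
\widetilde O\Big(n^{-(\beta-r)/\max\{2(\beta-s),\ \beta-s+d\}}\Big). \tag{8}
$$

*Proof.* (i) Attach a uniform threshold $\lambda\in[0,1]$ to each scenario and replace $F$ by $\mathbf 1\{F>\lambda\}$, which has the same mean. For $p\in(0,1)$, we first construct a predictor whose error probability is at most $p$ at every site.

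Given a set $I$ of sites, run a scenario at $k=\lceil8(V\log(M+1)+1)/p\rceil$ independent uniform sites of $I$, and predict with any consistent member of the thresholded class. By a union bound, the misclassified fraction of $I$ exceeds $u$ with probability at most $(M+1)^Ve^{-ku}$. Its mean is therefore at most $p/8$. At least half of the sites in $I$ thus have error probability at most $p/4$.

Test this randomized predictor on $Cp^{-1}\log(2M/(\varepsilon\delta))$ fresh scenarios, each run at every site of $I$. Assign it to the sites whose observed error frequency is at most $p/2$. By Chernoff's bound, at least half of $I$ is assigned, and every assigned site has error probability at most $p$. Repeat on the remaining sites, for at most $1+\log_2M$ rounds. This pilot costs $\widetilde O(M/p)$ runs, and the combined predictor costs $\widetilde O(V/p)$ runs per scenario.

Let $P_\ell$ be the predictor for $p=2^{-\ell}$, where $1\le\ell\le L=\lceil\log_2(2/\varepsilon)\rceil$, and let $P_0=0$. For large $C$, all pilots succeed with probability $1-\delta/2$. In that event, at each site, $|\mathbb EP_L-J|\le\varepsilon/2$, and $P_\ell-P_{\ell-1}\in\{-1,0,1\}$ is nonzero with probability at most $3\cdot2^{-\ell}$.

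Average this difference over $CL^22^{-\ell}\varepsilon^{-2}\log(2ML/\delta)$ fresh scenarios. By Bernstein's inequality, all averages at all sites are within $\varepsilon/(2L)$ of their means with probability $1-\delta/2$. Their sum over $\ell$ is the estimator, and each level costs $\widetilde O(V/\varepsilon^2)$ runs.

(ii) Take a grid of spacing $h$, so that $M=O(h^{-d})$, and put $\varepsilon=b=h^{\beta-s}$ and $\delta=1/n$. For $|\gamma|=s$, apply part (i) to a rescaled $\Delta_b^\gamma F$. This estimates $D^\gamma J$ on the grid within $C\varepsilon$.

Near any $\theta$, interpolate on the nearest block of sites by a polynomial of degree $\beta-s-1$ in each coordinate. Interpolation reproduces the Taylor polynomial of $D^\gamma J$ of that total degree. Derivatives of order $r-s$ therefore have error at most $Ch^{-(r-s)}(\varepsilon+h^{\beta-s})=O(h^{\beta-r})$. Truncating the estimates to $[-R,R]$ controls the failure event. The cost is $\widetilde O(h^{-2(\beta-s)}+h^{-(\beta-s+d)})$, and solving for $h$ gives (8). ∎

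For Lipschitz sample surfaces, the gradient thus has the canonical rate uniformly over $\Theta$, up to logarithms, once $\beta\ge d+1$.

### 4.3. Optimality and the Role of Simulator Access

We now turn to the second question. Let $\mathcal M$ be the set of simulators that satisfy Assumption 1(b)–(c) with $W=2$ and $R=8$, and whose sample surfaces are programs of length at most $S_0$. Here $S_0=S_0(d,\beta)$ is a sufficiently large constant. In parts (i)–(iii) below, *risk* means the largest root mean squared error for $D^{(r)}J$ over $\mathcal M$.

**Theorem 4.** *For all sufficiently large $n$, the following bounds hold for every procedure with budget $n$.*

*(i) Under sequential CRN, the $L_2$ risk is at least a constant times the power of $n$ in (6). For $r\ge s$, the supremum-norm risk is at least a constant times the power of $n$ in (8).*

*(ii) Under independent sampling, the $L_2$ risk is at least $c\,n^{-(\beta-r)/(2\beta+d')}$, where $d'=\min\{d,\beta-s\}$.*

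*(iii) For $d=1$ and $s=r=0$, every fixed CRN design has $L_2$ risk at least $c\,n^{-1/2}\log n$, even if $F$ is known to have the form $\mathbf 1\{\xi\le\theta\}$.*

*(iv) For each $V\ge2$, there are a finite set with a probability measure $\mu$ and a binary class of growth exponent $V$ for which, under sequential CRN, the worst-case value of $\mathbb E\|\widehat J_n-J\|_\mu^2$ is at least $cV^2/n$. Here $c$ is absolute and $n\ge n_0(V)$.*

*(v) For a binary class of infinite VC dimension, the worst-case value of $\mathbb E\|\widehat J_n-J\|_\mu^2$ is at least $1/64$ for some finitely supported $\mu$.*

Part (ii) shows that the gain does not come from restricting the model. When $\beta\ge s+d$, independent sampling faces Stone's rate on $\mathcal M$ itself. Part (iii) shows that the logarithm in multilevel Monte Carlo is unavoidable without sequential sampling, already for a single digital option.

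Together with Theorem 2(i), part (v) gives a dichotomy for binary outputs. Uniformly over $\mu$, either the canonical rate is attainable or no rate is, according to whether the VC dimension is finite.

## 5. Conclusion

LTD attains the canonical rate in every dimension when scenarios can be rerun sequentially and their sample surfaces have finite combinatorial complexity. The reason is that such a surface can be reconstructed without bias at bounded cost and variance. Averaging the reconstructions gives optimal rates for the response surface and its derivatives. The constants are large, and evaluating $\Phi$ may be expensive. Finding efficient learners that satisfy (1) for particular model families remains open.

# Electronic Companion

## A. Proof of Theorem 4

We use the following standard form of Assouad's lemma. Let $\mathbb P_\omega$ be the law of the experiment for a sign vector $\omega$, and let $\omega^i$ be $\omega$ with its $i$th sign reversed. Let $K_i$ be the average over $\omega$ of $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})$.

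**Lemma A.1.** *Suppose the target has coefficients $b_i+c_i\omega_i$ along an orthonormal system. If $\sum_ic_i^2K_i\le\frac12\sum_ic_i^2$, then the worst-case mean squared error is at least $\frac14\sum_ic_i^2$.*

*Proof.* Draw $\omega$ uniformly. By Pinsker's inequality, every test of $\omega_i$ errs with probability at least $\frac12(1-\sqrt{K_i/2})$. An error by the nearest-coefficient test costs at least $c_i^2$. Sum over $i$ using Bessel's inequality, and apply Cauchy–Schwarz. ∎

### A.1. Derivative Rates: Parts (i) and (ii)

Fix $1\le k\le\min\{d,\beta-s\}$ and an integer $1/h$. Divide the first $k$ coordinates into $h^{-k}$ cubes of side $h$ with corners $z_i$. Let $\varphi(u)=c\prod_{j\le k}(u_j(1-u_j))_+^{\beta+1}$, scaled so that $\|\varphi\|_{C^\beta}\le1$, and put $\varphi_i(\theta)=h^s\varphi((\theta_{1:k}-z_i)/h)$.

With probability $1/2$, let $F\equiv Z$ with $Z$ uniform on $[-2,2]$. Otherwise let $F=Z+\sigma\varphi_I$. Here $Z$ has density $(1-|z|)_+$, independently of $(I,\sigma)$, the index $I$ is uniform, and $\sigma=\pm1$ has conditional mean $\delta\omega_I$. Then
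$$
J_\omega=\tfrac12\delta h^k\sum_i\omega_i\varphi_i .
$$
For $\delta=ch^{\beta-s-k}$, these simulators belong to $\mathcal M$. The functions $\partial_1^r\varphi_i$ are orthogonal. The corresponding $c_i$ are equal and satisfy $\sum_ic_i^2\asymp c^2h^{2(\beta-r)}$.

*Independent sampling.* The density of a single output is at least $1/8$ on $[-2,2]$. Reversing $\omega_i$ changes it only for runs in cube $i$, and then by at most $\delta h^{k+s}=ch^\beta$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give $\sum_iK_i\le Cc^2nh^{2\beta}$. Take $k=d'$ and $1/h=\lceil n^{1/(2\beta+d')}\rceil$. For small $c$, Lemma A.1 proves (ii).

*Sequential CRN in $L_2$.* Take $k=1$. At each run, reveal $Z$, whether the scenario has a bump in the queried cube, and, if so, its sign. Given the past, a run discovers a new bump with probability at most $4h$, as is seen by comparing with the no-bump component. Only discoveries depend on $\omega$, and each contributes at most $C\delta^2$ to one $K_i$. The average of the $K_i$ is therefore at most $C\delta^2h^2n$.

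For $r>s$, take $1/h=\lceil n^{1/(2(\beta-s))}\rceil$. For $r\le s$, take $h=1$ and $\delta=cn^{-1/2}$ instead. In both cases, Lemma A.1 gives the rate in (6).

*Sequential CRN in the supremum norm.* The $L_2$ bound supplies the first term of the maximum in (8). For the second, define $\varphi_i$ with $k=d$. When $F\equiv0$, some cube $i$ receives at most $nh^d$ runs in expectation.

Compare this with the simulator in which $F=\varphi_i$ with probability $p=h^{\beta-s}/2$, and $F\equiv0$ otherwise. It also belongs to $\mathcal M$. The two experiments can be coupled to agree except with probability $pnh^d$, which is at most $1/2$ for $1/h=\lceil n^{1/(\beta-s+d)}\rceil$. Their targets differ by at least $ch^{\beta-r}$, which completes (i). ∎

### A.2. Fixed Designs: Part (iii)

Choose a nonzero $\psi\in C^\beta(\mathbb R)$, supported in $[0,1]$, such that the functions $\psi_{\ell i}(\theta)=\psi(2^\ell\theta-i)$ are mutually orthogonal. A Daubechies wavelet compressed by a power of two has this property. Put $L=\lfloor\log_2n/(4\beta)\rfloor$ and $a^2=cL/n$. Let $\xi$ have distribution function
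$$
J_\omega(\theta)=\theta+a\sum_{\ell=1}^L\sum_{i=0}^{2^\ell-1}\omega_{\ell i}\psi_{\ell i}(\theta).
$$
The perturbation has $C^\beta$ norm $O(an^{1/4})=o(1)$. For large $n$, the density is thus at least $1/2$ and the simulator belongs to $\mathcal M$. Here $c_{\ell i}^2=a^22^{-\ell}\|\psi\|_{L_2}^2$, and these sum to $La^2\|\psi\|_{L_2}^2$.

Condition on the design. Running a scenario at $k\ge1$ sites reveals which of at most $2k$ fixed intervals contains $\xi$. Across an interval of length $u$, at most two functions of level $\ell$ have nonzero increments, each bounded by $C\min\{1,2^\ell u\}$. By the $\chi^2$ bound, this interval contributes at most $Ca^2\min\{1/u,4^\ell u\}$ to $\sum_iK_{\ell i}$.

Since $\sum_\ell\min\{(2^\ell u)^{-1},2^\ell u\}\le4$, summing over levels and intervals gives $\sum_{\ell,i}c_{\ell i}^2K_{\ell i}\le Ca^4n$. For small $c$, Lemma A.1 gives mean squared error at least a constant times $L^2/n$. ∎

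### A.3. Dependence on Complexity: Parts (iv) and (v)

*Construction.* Let $L=\lfloor V/2\rfloor$, let $b\ge\max\{4,L\}$ be a power of two, and put $q_j=b^j$. Let $\mu$ be uniform on $\prod_{j=1}^L\mathbb F_{q_j}^2$, where $\mathbb F_q$ is the field with $q$ elements. A scenario consists of independent nonvertical lines $\ell_j\subset\mathbb F_{q_j}^2$, and
$$
F(x)=\max_j\mathbf 1\{x_j\in\ell_j\}.
$$
Lines cut at most $(k+1)^2$ subsets from $k$ points, so this class has growth exponent $V$.

At level $j$, group the $q_j^2$ lines into parallel pairs $\ell_{ji}^\pm$. Give them probabilities $q_j^{-2}(1\pm\delta_j\omega_{ji})$, where $\delta_j^2=aq_j^3$ and $a=cL/n$. For large $n$, all $\delta_j\le1/2$.

The functions $\mathbf 1\{x_j\in\ell_{ji}^+\}-\mathbf 1\{x_j\in\ell_{ji}^-\}$ have mean zero and squared norm $2/q_j$. They are orthogonal, because nonparallel lines meet exactly once. Integrating out the other coordinates shows that the normalized coefficients of $J$ are $c_{ji}\omega_{ji}$, where
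$$
c_{ji}^2=2p_j^2aq_j^{-2},\qquad p_j=\prod_{k\ne j}(1-1/q_k)\in[1/2,1].
$$
Thus $\sum_{j,i}c_{ji}^2\ge La/4$.

*Information in one scenario.* Let every run reveal all $L$ indicators. The likelihood is then a product, over scenarios and levels, of the probabilities of the sets of lines consistent with the answers.

Fix a scenario and a level $j$, and write $q=q_j$. Condition on the procedure's randomness and on all other lines in all scenarios. The runs on this scenario form a decision tree for $\ell_j$. Let $T$ be their number, and let $N_j$ count the nodes at which both answers are possible.

A leaf containing $k$ lines has probability at least $k/(2q^2)$. At most $k$ sign reversals affect this probability, each by at most $2\delta_jq^{-2}$. There are $N_j+1$ leaves, and the tree carries no information if $N_j=0$. By the $\chi^2$ bound, this scenario contributes at most $16\delta_j^2q^{-2}\,\mathbb EN_j$ to $\sum_iK_{ji}$.

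*Counting nodes.* Call a positive answer at level $j$ a hit. A node preceded by hits at two distinct points does not branch. The other nodes fall into three groups.

- At depth at most $q/2$ with no earlier hit, at least $q^2/2$ lines remain. Each such node is reached with probability at least $1/4$, so there are at most $4\,\mathbb ET$ of them. The conditional probability of a hit at such a node is at most $6/q$.
- At depth at most $q/2$ with exactly one earlier hit point, at least $q/2$ lines remain. Each such node is reached with probability at least $1/(4q)$. A hit occurs in the first $q/2$ runs with probability at most $6\,\mathbb ET/q$. Separating the depths up to $q_{j-1}$, the number of these nodes is at most $24q_{j-1}\mathbb ET+4q\,\mathbb E\#\{t\le T:q_{j-1}<t\le q\}$.
- The number of branching nodes deeper than $q/2$ is at most the number of lines for which $T>q/2$. This is at most $2q^2\,\mathbb P(T>q/2)$.

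Removing the conditioning gives
$$
\frac{\mathbb EN_j}{q_j}\le\Big(\frac4{q_j}+\frac{24}b\Big)\mathbb ET+4\,\mathbb E\#\{t\le T:q_{j-1}<t\le q_j\}+2q_j\,\mathbb P(T>q_j/2).
$$
Since $b\ge\max\{4,L\}$, the sum over $j$ is at most $40\,\mathbb ET$. Summing over scenarios yields $\sum_{j,i}c_{ji}^2K_{ji}\le Ca^2n$. For small $c$, Lemma A.1 gives mean squared error at least $La/16$, which is a constant multiple of $L^2/n$. This proves (iv).

For (v), let $\mu$ be uniform on a shattered set of size $k$. Let the outputs at its points be independent Bernoulli variables with means $(2+\omega_i)/4$. Then $c_i^2=1/(16k)$ and $\sum_iK_i\le Cn$. Taking $k\ge2Cn$ in Lemma A.1 gives the bound $1/64$. ∎
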